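# The Critical Width of Sharpness-aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) works better on larger models, and the proposed reason is that extra parameters make flatter solutions available. We ask how many parameters this takes for a given perturbation radius $\rho$, and answer for one-hidden-layer ReLU networks of width $m$ on high-dimensional Gaussian inputs. First, for polynomial targets, the infimum of the population SAM objective is $\rho^2+\tilde\Theta\big(\rho^2/(1+\rho\sqrt m)\big)$, where the first term is the fixed cost of the output bias. Hence there is a critical width $m\approx\rho^{-2}$, at which minimizers change from densely to sparsely activated. Next, we trace this law to a trade-off among width, sharpness and test error that holds for all multi-index targets and arbitrary weights. We then show that smoothness matters: for a ReLU teacher, any such transition needs exponential width. Finally, the least test error of an interpolating minimum with sharpness at most $1+\lambda$ is $\tilde\Theta(1/(m\lambda))$, so width keeps helping far beyond the interpolation threshold.

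## 1 Introduction

SAM (Foret et al., 2021) replaces the training loss by its maximum over a ball of radius $\rho$ in parameter space. This is useful only if some parameters that fit the data are flatter than others.

Shin et al. (2023) found across eight workloads that the gain from SAM grows with model size. They also observed that the best radius tends to grow. They attribute the gain in part to a larger solution space containing flatter solutions. Their stability and convergence theorems model overparameterization by interpolation, and so do not distinguish a network that barely fits the data from a much wider one.

This leaves a quantitative question. *How wide must a network be before SAM with radius $\rho$ has a substantially flatter, accurate solution to choose, and what does each further neuron buy?* The question is nontrivial even for a linear target, which two neurons represent exactly.

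We answer it for the exact min-max objective, without expanding in $\rho$. The results are organized as follows.

- **Section 3.** We determine the optimal value of the SAM objective for polynomial targets, up to logarithms. Width has essentially no effect until $m\approx\rho^{-2}$, after which the excess value decays as $\rho/\sqrt m$.
- **Section 4.** We explain the threshold. Flatness requires neurons that rarely fire, and accuracy then requires many of them. We prove a dimension-free lower bound and give a matching construction.
- **Section 5.** We show that for a ReLU teacher, widths up to $\exp(\rho^{-2/5})$ improve the excess value by at most a constant factor.
- **Section 6.** We determine the best test error of flat interpolating minima as a function of width, and apply this to linear stability.
- **Overall.** The width that SAM can exploit depends on its radius, and can far exceed the width needed to represent the target or fit the data.

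## 2 Background

Let $x\sim\gamma=N(0,I_d)$. A *target* is a fixed nonconstant $f^\star\in L^2(\gamma)$ that depends only on the first $r<d$ coordinates. By rotation invariance, this covers multi-index models. Consider
$$f_\theta(x)=b_0+\sum_{j=1}^m a_j\sigma_j(x),\qquad \sigma_j(x)=(w_j\cdot x+b_j)_+ .$$
The training distribution $P$ is either the empirical measure of $n$ independent samples from $\gamma$, or $\gamma$ itself, which we denote by $n=\infty$. The training loss, test error and SAM objective are
$$L(\theta)=\mathbb E_P(f_\theta-f^\star)^2,\qquad R(\theta)=\mathbb E_\gamma(f_\theta-f^\star)^2,\qquad S_\rho(\theta)=\max_{\|\epsilon\|_2\le\rho}L(\theta+\epsilon).$$
Perturbing $b_0$ by $\pm\rho$ gives $S_\rho\ge\rho^2+L$. We subtract this fixed cost and study
$$\mathcal E(\theta)=\max\{S_\rho(\theta)-\rho^2,\ R(\theta)\}.$$
For $n=\infty$ this equals $S_\rho-\rho^2$. For finite $n$, the second entry excludes networks that are flat only because they memorize.

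The closest earlier work concerns stable minima. Mulayoff et al. (2021) and Nacson et al. (2023) bound sharpness from below by a weighted path norm. Nacson et al. also approximate smooth functions by minima of bounded sharpness as $m\to\infty$, without a rate. Liang et al. (2025a,b) derive generalization bounds that are uniform in width. Wen et al. (2023b) and Liang et al. (2025b) construct very flat interpolants that memorize with one neuron per sample. For multi-index targets, Vardhan et al. (2026) give a lower bound on the Hessian trace, which for ReLU is independent of width.

For SAM itself, Wen et al. (2023a) identify its bias as $\rho\to0$ for a fixed model, a limit that lies below our threshold. Sun and Lin (2026) prove generalization bounds for its iterates on sufficiently wide networks. To our knowledge, neither the dependence of the optimal SAM value on width nor the trade-off of Section 4 was known.

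**Conventions.** Fix $A\ge1$ and $\delta\in(0,1)$. Positive constants such as $c,C,\rho_0,\lambda_0,m_0$ depend only on $f^\star,A,\delta$. We write $\ell=\log m$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C\ell^C$. For finite $n$, each theorem holds with probability at least $1-\delta$ over the sample. For $n=\infty$, sample-size conditions are void.

## 3 Key result: SAM has a critical width

**Theorem 3.1.** *Let $0<\rho\le\rho_0$ and $n/\log n\ge Cd(1+\rho\sqrt m)$.*

*(a) For every target, every $d$ and every $m$,*
$$\inf_\theta\mathcal E(\theta)\ \ge\ \frac{c\,\rho^2}{(1+\rho\sqrt m)\,\log^{r/2}(e+\rho\sqrt m)} .$$

*(b) If $f^\star$ is a polynomial and $\rho^{-1/2}\le m\le d^A$, then*
$$\inf_\theta\mathcal E(\theta)=\tilde\Theta\Big(\frac{\rho^2}{1+\rho\sqrt m}\Big).$$

*(c) For networks without an output bias and $n=\infty$, part (a) holds with $S_\rho$ in place of $\mathcal E$. So does part (b), provided that also $m\le\rho^{-6}$.*

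The proof is in Appendix C. Up to logarithms, the value stays at $\rho^2$ until $m=\rho^{-2}$ and equals $\rho/\sqrt m$ afterwards. By (a), no target has an earlier transition. The sample-size condition permits $m\gg n$.

The solutions also change at this width. Call $|a_j|\,\mathbb E_P\sigma_j$ the *mass* of neuron $j$, and $P(\sigma_j>0)$ its *firing rate*. Define
$$\Lambda(\theta)=\sum_j|a_j|\,\mathbb E_P[\sigma_j]\;P(\sigma_j>0).$$
This is a simplified form of the weighted path norm of Mulayoff et al. (2021) and Nacson et al. (2023).

**Corollary 3.2.** *In the setting of Theorem 3.1(b) with $n=\infty$, let $\mathcal E(\theta)\le2\inf\mathcal E$.*

*(i) If $\rho\sqrt m\le\ell^{-C}$, the neurons with firing rate at least $c$ have total mass at least $c$.*

*(ii) If $\rho\sqrt m\ge\ell^{C}$, then*
$$R(\theta)=\tilde\Theta\Big(\frac{\rho}{\sqrt m}\Big),\qquad \Lambda(\theta)=\tilde\Theta\Big(\frac1{\rho\sqrt m}\Big).$$
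*In particular, the neurons with firing rate at least $p$ have total mass $\tilde O(1/(p\rho\sqrt m))$.*

Two combinations of radius and width appear. The test error paid for flatness depends on $\rho/\sqrt m$, so the radius compatible with a given error grows as $\sqrt m$. This agrees with the scaling suggested by the per-parameter heuristic of Shin et al. (2023). The change in the solution depends on $\rho\sqrt m$, so a fixed radius has a stronger effect on a wider network. Sparser activations under SAM were observed by Andriushchenko et al. (2023).

## 4 Why the critical width is $\rho^{-2}$

Suppose that all neurons fire at rate $p$. Informally, perturbing them costs $\rho^2p$. Each input activates about $mp$ of them, which leaves an error of $1/(mp)$. The best rate is then $p=1/(\rho\sqrt m)$, and this is below one exactly when $m>\rho^{-2}$. The next two subsections make both sides of this picture rigorous.

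### 4.1 Narrow networks cannot be both flat and accurate

The SAM objective controls $\Lambda$ at every radius.

**Lemma 4.1.** *For all $\theta$, $\rho$ and $P$, we have $S_\rho-\rho^2\ge\rho^2\Lambda/2$. Without an output bias, $S_\rho\ge\rho^2\Lambda/2$.*

Small $\Lambda$ in turn costs either width or accuracy.

**Theorem 4.2.** *Fix any target, and let $\lambda>0$ satisfy $Cd\log n/n\le\lambda\le\lambda_0$. Every network of any width $m$ with $\Lambda(\theta)\le\lambda$ satisfies*
$$R(\theta)\ge\frac{c}{1+m\lambda\log^{r/2}(1/\lambda)} .$$

The difficulty is that weights may be large and of either sign, so the errors of different neurons could cancel. We handle this by folding all irrelevant input directions onto one axis. Write $x=(z,x'')$ and $w_j=(w_j',w_j'')$ with $z,w'_j\in\mathbb R^r$. On $\mathbb R^{r+1}$, define
$$\Phi(z,y)=b_0+\frac12\sum_j\sum_\pm a_j\big(w_j'\cdot z\pm|w_j''|\,y+b_j\big)_+ .$$

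**Lemma 4.3 (Folding).** *Under standard Gaussian measures,*
$$\mathbb E[\Phi\mid z]=\mathbb E[f_\theta\mid z],\qquad \mathbb E(\Phi-f^\star)^2\le m\,R(\theta).$$

Folding preserves firing rates. In the fixed dimension $r+1$, however, all rarely firing neurons vanish on a common large ball, where they cannot help to fit the target. Appendix A gives the three proofs.

### 4.2 Wide networks can be both

**Theorem 4.4.** *Let $f^\star$ be a polynomial, $m_0\le m\le d^A$, and $\max\{1/m,d/n\}\le p\le\ell^{-C_1}$. There is a network $\theta$, with $b_0=0$ and independent of the sample, such that $R(\theta)$ and $L(\theta)$ are $\tilde O(1/(mp))$. Moreover, for every perturbation $\epsilon$ of $(a_j,w_j,b_j)_{j\le m}$ with norm $s$, the change $g=f_{\theta+\epsilon}-f_\theta$ satisfies*
$$\mathbb E_P|g|\le\tilde O(\sqrt p)\,s+Cs^2,\qquad \|g\|_{L^2(P)}\le s/10+Cs^2. \tag{1}$$
*If $n=\infty$, then also $\|g\|_{L^2(\gamma)}\le\tilde O(\sqrt p)\,s+Cs^2$.*

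The neurons point almost entirely in irrelevant directions, so they fire nearly independently. A small tilt toward the relevant directions carries the signal. Signed mixtures over tilts and thresholds remove the unwanted Hermite components. The proof is in Appendix B.

## 5 A caveat: ReLU teachers gain little from width

The upper bound in Theorem 3.1 does not extend to all targets.

**Theorem 5.1.** *Let $n=\infty$, and let $f^\star$ be a non-affine one-hidden-layer ReLU network of width $m^\star$. For $m\ge2$,*
$$\inf_\theta\mathcal E(\theta)\ge c\min\{\rho^2,\ \log^{-5}m\}.$$
*Consequently, $\inf\mathcal E=\Theta(\rho^2)$ whenever $\rho\le1$ and $\max\{2,m^\star\}\le m\le\exp(\rho^{-2/5})$.*

Averaging over the irrelevant directions turns a rarely firing neuron into a very smooth function near the origin, and such functions resolve a kink slowly. The proof is in Appendix D. The synthetic workload of Shin et al. (2023) uses a ReLU teacher, so Theorem 3.1(b) does not account for that experiment.

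## 6 Other consequences: Interpolation and linear stability

Let $n<\infty$. An *interpolating minimum* is a point with $L(\theta)=0$ and no sample on a kink. There the Hessian of $L/2$ is $H=\mathbb E_P[\nabla_\theta f_\theta\nabla_\theta f_\theta^\top]$. The output bias forces $\lambda_{\max}(H)\ge1$.

**Theorem 6.1.** *Let $f^\star$ be a polynomial, $2n\le m\le d^A$, and $\ell^Cd/n\le\lambda\le\lambda_0$. Then*
$$\inf\big\{R(\theta):\ \theta\text{ is an interpolating minimum},\ \lambda_{\max}(H)\le1+\lambda\big\}=\tilde\Theta\Big(\frac1{m\lambda}\Big).$$

The proof is in Appendix E. The theorem measures how the solution space grows after interpolation has become possible.

It also refines the stability analysis of Shin et al. (2023). Full-batch unnormalized SAM on $L/2$ with step size $\eta$ linearizes to $I-\eta(H+\rho H^2)$. It is therefore linearly stable exactly when $a=\lambda_{\max}(H)$ satisfies their condition $a(1+\rho a)\le2/\eta$.

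Let $1+\lambda$ be the largest such $a$. If $\lambda$ lies in the range above, which requires $\eta(1+\rho)$ to be slightly below 2, then the best stable interpolating minimum has test error $\tilde\Theta(1/(m\lambda))$.

## 7 Conclusion

For polynomial targets, we have determined up to logarithms how the optimal SAM value depends on width. Substantially flatter solutions become worthwhile at $m\approx\rho^{-2}$, and for no multi-index target does this happen earlier. We close with the limits of these results.

**Objective and algorithm.** The theorems describe which solutions exist and which ones the objective prefers. They do not show that SAM iterates reach these solutions, or that SAM generalizes better than SGD.

**Range of the bounds.** The logarithmic factors are not optimized, and the objective has no weight decay. Without an output bias, the range $m>\rho^{-6}$ remains open. We also do not know the best exponent in Theorem 5.1.

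## Appendix A. Proof of Theorem 4.2

### A.1 Notation

Let $Z\sim N(0,1)$ have density $\varphi$. Put $Q(t)=\Pr(Z>t)$ and $\mu(t)=\mathbb E(Z-t)_+=\int_t^\infty Q$. For $t\ge1$ and $h\ge0$, we use the standard bounds
$$\frac{\varphi(t)}{2t}\le Q(t)\le\frac{\varphi(t)}t\le\frac12e^{-t^2/2},\qquad Q(t+h)\le e^{-th}Q(t).$$
In particular, $Q(T\pm1/T)$ is within a constant factor of $Q(T)$ for $T\ge2$.

Unmarked function norms and inner products are Gaussian $L^2$ ones, and $\|\cdot\|_P$ is the $L^2(P)$ norm. For unit vectors $v,v'$, the orthonormal Hermite polynomials satisfy
$$\mathbb E[h_k(v\cdot x)h_l(v'\cdot x)]=\mathbf 1_{k=l}\,\langle v^{\otimes k},v'^{\otimes k}\rangle. \tag{2}$$
A neuron with $w_j\ne0$ is written $a_j\sigma_j=c_j(v_j\cdot x-t_j)_+$ with $|v_j|=1$. When bounding $R$ in terms of $\Lambda$, we absorb neurons with $w_j=0$ into $b_0$. This does not increase $\Lambda$. Other symbols are local to each appendix.

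### A.2 Proof of Lemma 4.1

Let $\iota=1$ if there is an output bias and $\iota=0$ otherwise. Write $S_\rho=\rho^2(\iota+\varepsilon)$. The mean residual $M(\theta)=\mathbb E_P(f_\theta-f^\star)$ satisfies $|M(\theta+\epsilon)|\le\sqrt{S_\rho}$ whenever $\|\epsilon\|\le\rho$.

The function $M$ is affine in $(b_0,a)$. Moving both ways along this gradient gives $\sum_j(\mathbb E_P\sigma_j)^2\le\varepsilon$.

Put $p_j=P(\sigma_j>0)$ and $B_\pm=\sum_{\pm a_j>0}a_j^2p_j^2$. The function $\pm M$ is jointly convex in $b_0$ and the biases $b_j$ with $\pm a_j>0$. In these variables it has a subgradient of squared norm $\iota+B_\pm$. Hence
$$\pm M(\theta)+\rho\sqrt{\iota+B_\pm}\le\rho\sqrt{\iota+\varepsilon}.$$
Adding the two inequalities and squaring gives $B_++B_-\le4\varepsilon$. By Cauchy–Schwarz, $\Lambda\le\sqrt{\varepsilon\cdot4\varepsilon}=2\varepsilon$. ∎

### A.3 Proof of Lemma 4.3

We use the inequality $(\operatorname{tr}N)^2\le\operatorname{rank}(N)\|N\|_F^2$ for symmetric $N$. It underlies the bounds of Vybíral (2020) for quadrature with signed weights. Ranks of flattened Hermite tensors are also used by Bruna (2026).

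Fix $z$. Let $\omega_j=w_j''/|w_j''|$, or any unit vector if $w''_j=0$. Expand
$$a_j(w_j'\cdot z+|w_j''|y+b_j)_+=\sum_k\phi_{jk}h_k(y).$$
Both conditional means equal $b_0+\sum_j\phi_{j0}$. By (2),
$$\operatorname{Var}(f_\theta\mid z)=\sum_{k\ge1}\Big\|\sum_j\phi_{jk}\omega_j^{\otimes k}\Big\|^2,\qquad \operatorname{Var}(\Phi\mid z)=\sum_{k\ge1}\Big(\sum_j\phi_{j,2k}\Big)^2 .$$
The tensor of order $2k$ in the first sum flattens to the matrix $\sum_j\phi_{j,2k}\,\omega_j^{\otimes k}(\omega_j^{\otimes k})^\top$. This matrix has rank at most $m$ and trace $\sum_j\phi_{j,2k}$. Therefore
$$\operatorname{Var}(\Phi\mid z)\le m\operatorname{Var}(f_\theta\mid z).$$
Add the common squared bias $(\mathbb E[f_\theta\mid z]-f^\star(z))^2$ and average over $z$. ∎

### A.4 Proof of the theorem

**Step 1: a bound on a ball.** Let $B_T\subset\mathbb R^{r+1}$ be the centered ball of radius $T$. Since $f^\star$ is nonconstant, there is $T_0\ge2$ with
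$$\alpha:=\inf_{b\in\mathbb R}\mathbb E\big[|f^\star-b|\mathbf 1_{B_{T_0}}\big]>0.$$
For $T\ge T_0$, put $M_T=\sum_{t_j\le T}|c_j|\mu(t_j)$. Folded neurons with $t_j>T$ vanish on $B_T$, so $\mathbb E[|\Phi-b_0|\mathbf 1_{B_T}]\le M_T$. With $\psi(z)=\operatorname{sign}(f^\star(z)-b_0)$, we get
$$\alpha\le\mathbb E[\psi(f^\star-b_0)\mathbf 1_{B_T}]\le M_T+\mathbb E[\psi(f^\star-\Phi)]-\mathbb E[\psi(f^\star-\Phi)\mathbf 1_{B_T^c}].$$
By Lemma 4.3, the middle term on the right equals $\mathbb E[\psi(f^\star-f_\theta)]\le\sqrt R$. Also $\Pr(B_T^c)\le CT^{r-1}e^{-T^2/2}\le CT^rQ(T)$. Cauchy–Schwarz and Lemma 4.3 now give
$$\alpha\le M_T+\sqrt R\,\Big(1+C\sqrt{m\,T^rQ(T)}\Big). \tag{3}$$

**Step 2: from $\Lambda$ to $M_T$.** Choose $T$ with $Q(T)=p:=16\lambda/\alpha$. For small $\lambda_0$, we have $T_0\le T\le C\sqrt{\log(1/\lambda)}$.

For finite $n$, we use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-\delta$, all halfspaces $U$ satisfy
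$$\gamma(U)-P(U)\le2\sqrt{\gamma(U)\,\frac{(d+1)\log(2n+1)+\log(4/\delta)}n}.$$
By the assumption on $\lambda$, it follows that $P(U)\ge\gamma(U)/2$ whenever $\gamma(U)\ge Q(T+1/T)$. For $n=\infty$ this is trivial.

If $t_j\le T$, then $P(\sigma_j>0)\ge p/2$. Since $\mu(T+1/T)\le\mu(T)/e$, also
$$\mathbb E_P(v_j\cdot x-t_j)_+\ge\frac12\int_{t_j}^{T+1/T}Q\ \ge\ \frac{\mu(t_j)}4 .$$
Thus $M_T\le8\Lambda/p\le\alpha/2$. Substituting in (3) proves the theorem. ∎

## Appendix B. Proof of Theorem 4.4

Let $Q(T)=p$. Taking $m_0$ large, we have $2\le T\le\sqrt{2\ell}$ and $\ell\ge4$. Note that $mp\ge1$ and $p^{-1/\ell}\le e$.

Rank-one tensors span the symmetric tensors. Hence $f^\star$ is a fixed finite linear combination of functions $h_q(u\cdot x)$ with $q\ge0$ and $|u|=1$.

> **Steps 1–2** approximate one such function by a mixture of neurons with thresholds at least $T$.
> **Step 3** samples $m$ neurons.
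> **Step 4** collects properties of the training sample.
> **Step 5** bounds the effect of a perturbation.

**Step 1: thresholds.** Let $J=q+\lceil3A\rceil$. Fix smooth functions $\xi_0,\dots,\xi_J$ supported in $[0,1]$ with $\int y^i\xi_j(y)\,dy=\mathbf 1_{i=j}$ for $0\le i,j\le J$. Define
$$\pi_j(t)=(T(t-T))^j,\qquad \xi(t)=T\sum_{j\le J}\langle\pi_j,h_q\rangle\,\xi_j(T(t-T)),\qquad \phi=\xi/\varphi .$$
Then $\int\pi\xi=\langle\pi,h_q\rangle$ for every polynomial $\pi$ of degree at most $J$. So the Hermite coefficients $\phi_k=\int h_k\xi$ of $\phi$ equal $\mathbf 1_{k=q}$ for $k\le J$.

The function $\xi$ and its first two derivatives are $\tilde O(1)$. They are supported in $[T,T+1/T]$, where $1/\varphi\le C/p$. Therefore
$$\phi(y)=\int\phi''(t)(y-t)_+\,dt,\qquad \int|\phi''|=\tilde O(1/p),\qquad \|\phi\|^2=\tilde O(1/p).$$
The formula $\sqrt{k!}\,h_k(t)=\mathbb E(t+iZ)^k$ gives $|h_k(t)|\le(t+\sqrt k)^k/\sqrt{k!}\le(4T)^k$ on this support. Hence $|\phi_k|\le\tilde O(1)(4T)^k$, uniformly in $k$.

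**Step 2: directions.** Let $K=2\lceil\ell\rceil$. Markov's polynomial inequality states that $\sup|\pi'|\le K^2\ell\sup|\pi|$ on $[-1/\ell,1/\ell]$ when $\deg\pi\le K$. So the sum of the coefficients of degree at most $q$ is a functional of norm at most $e(K^2\ell)^q$ on these polynomials. By Hahn–Banach and Riesz, there is a signed measure $\nu$ on this interval with total variation $\|\nu\|=\tilde O(1)$ and
$$\int\beta^j\,d\nu(\beta)=\mathbf 1_{j\le q}\qquad(0\le j\le K).$$
Let $\omega$ be uniform on the unit sphere of $u^\perp$, and let $D=d-1$. Put
$$v=\beta u+\sqrt{1-\beta^2}\,\omega,\qquad V_k=\int\mathbb E_\omega v^{\otimes k}\,d\nu .$$
For odd $j$, $\mathbb E\omega^{\otimes j}=0$. For even $j\ge2$ and an independent copy $\omega'$,
$$\|\mathbb E\omega^{\otimes j}\|^2=\mathbb E(\omega\cdot\omega')^j\le(j/D)^{j/2}.$$

For $k\le K$, expand $v^{\otimes k}$ into $2^k$ terms. A term with $i$ factors $u$ survives averaging only if $k-i$ is even. Its coefficient is then the $\nu$-integral of the polynomial $\beta^i(1-\beta^2)^{(k-i)/2}$, which vanishes if $i>q$. When $k=q$, integration against $\nu$ is evaluation at $\beta=1$. Consequently
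$$V_q=u^{\otimes q},\qquad \|V_k\|^2\le4^k\|\nu\|^2(K/D)^{(k-q)/2}\quad(q<k\le K).$$
For $k>K$, use $|v\cdot v'|\le\min\{1,\ell^{-2}+|\omega\cdot\omega'|\}$ and Minkowski's inequality to obtain
$$\|V_k\|^2\le\|\nu\|^2\big(\ell^{-2}+\sqrt{K/D}\big)^K\le\|\nu\|^22^{-K}\le\|\nu\|^2/m .$$
Let $F(x)=\int\mathbb E_\omega\phi(v\cdot x)\,d\nu$. By (2),
$$\|F-h_q(u\cdot x)\|^2=\sum_{k>J}\phi_k^2\|V_k\|^2\le\tilde O(1)\sum_{J<k\le K}\big(64T^2\sqrt{K/D}\big)^{k-q}+\tilde O\Big(\frac1{mp}\Big).$$
Since $d\ge m^{1/A}$, the base is at most $m^{-1/(3A)}$ for large $m$. The right side is therefore $\tilde O(1/(mp))$.

**Step 3: sampling.** Sum over the terms of $f^\star$. This gives a signed mixture of neurons with thresholds at least $T$, total variation $W=\tilde O(1/p)$, and squared error $\tilde O(1/(mp))$.

Following Maurey's method (see Barron, 1993), draw $m$ independent neurons from the normalized absolute mixing measure. Give them coefficients $c_j=\pm W/m$ with the corresponding signs. The expected additional squared error is at most
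$$\frac{W^2}m\,\mathbb E(Z-T)_+^2=\tilde O(1/(mp)).$$
For $j\ne k$, we have $v_j\cdot v_k\le1/\ell+|\omega_j\cdot v_k|$. The last term exceeds $1/\ell$ with probability at most $2e^{-D/(2\ell^2)}$. We can thus fix a draw with $R=\tilde O(1/(mp))$ and $v_j\cdot v_k\le2/\ell$ for all $j\ne k$.

Let $U_j=\{v_j\cdot x>T-1/T\}$, so that $p\le\gamma(U_j)\le Cp$. The tail bound for $(v_j+v_k)\cdot x$ gives
$$\gamma(U_j\cap U_k)\le\exp\Big(-\frac{(T-1/T)^2}{1+2/\ell}\Big)\le Ce^{-T^2}\le C\ell p^2\qquad(j\ne k).$$
An affine function $\psi_j$ whose coefficient vector has norm $s_j$ satisfies $\|\psi_j\|_{L^\ell(\gamma)}\le C\sqrt\ell\,s_j$. Hölder's inequality yields
$$\Big\|\sum_j|\psi_j|\mathbf 1_{U_j}\Big\|^2\le C\ell\sum_{j,k}s_js_k\,\gamma(U_j\cap U_k)^{1-2/\ell}\le\tilde O(mp^2)\sum_js_j^2 . \tag{4}$$

**Step 4: the sample.** With probability at least $1-\delta$, the following hold.

- **(E1)** $L=\tilde O(1/(mp))$, and $P(U_j)\le Cp$ for all $j$.
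- **(E2)** Every affine $\psi$ with unit coefficient vector has $\|\psi\|_P\le C$. It also splits as $\psi'+\psi''$ with $\|\psi'\|_P\le C\sqrt p$ and $\|\psi''\|_{L^\ell(P)}\le C\sqrt\ell$.
- **(E3)** The Gram matrix $\Gamma_P$ of the functions $(v_j\cdot x-t_j)_+$ in $L^2(P)$ has operator norm $\tilde O(mp^{3/2})$.

For $n=\infty$, these follow from Step 3 with $\psi'=0$. Now let $n$ be finite. Property (E1) follows from Markov's inequality and a Chernoff bound, since $np\ge d$ and $m\le d^A$.

For (E2), we use Chevet's inequality (Gordon, 1985). Let $X$ be an $n\times d$ standard Gaussian matrix and $G\sim N(0,I_n)$. For any norm $\mathcal N$ on $\mathbb R^n$, it states that
$$\mathbb E\sup_{|w|\le1}\mathcal N(Xw)\le\mathbb E\,\mathcal N(G)+\sqrt d\sup_{|y|\le1}\mathcal N(y).$$
Apply it to $\|\cdot\|_P$ and to
$$\mathcal N(y)=\inf_{y=y'+y''}\Big(\sqrt{n/d}\,\|y'\|_P+\ell^{-1/2}\|y''\|_{L^\ell(P)}\Big).$$
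In both cases the right side is at most 2. Markov's inequality and $d/n\le p$ give (E2), with the constant term of $\psi$ placed in $\psi''$.

For (E3), inequality (4) gives $\|\Gamma_\gamma\|=\tilde O(mp^2)$. Hölder's inequality, used as in (4), gives
$$\mathbb E\|\Gamma_P-\Gamma_\gamma\|_F^2\le\frac1n\sum_{j,k}\mathbb E\big[(v_j\cdot x)^2(v_k\cdot x)^2\mathbf 1_{U_j\cap U_k}\big]=\tilde O(m^2p^2/n).$$
Now use Markov's inequality and $1/n\le p$.

From (E1), (E2) and Hölder's inequality, every $\psi$ as in (E2) satisfies
$$\mathbb E_P[|\psi|\mathbf 1_{U_j}]\le C\sqrt\ell\,p,\qquad \|\psi''\mathbf 1_{U_j}\|_P\le C\sqrt{\ell p}. \tag{5}$$

**Step 5: perturbations.** Realize the neurons with
$$|w_j|=B\sqrt{W/m},\qquad |a_j|=B^{-1}\sqrt{W/m},$$
where $B\ge\ell$ is a fixed power of $\ell$ chosen below. Let $z_j=w_j\cdot x+b_j$. The perturbation adds a number $\alpha_j$ to $a_j$ and an affine function $\psi_j$ to $z_j$. If $s_j$ is the coefficient norm of $\psi_j$, then $\sum_j(\alpha_j^2+s_j^2)=s^2$.

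Put $\Delta_j=(z_j+\psi_j)_+-(z_j)_+$. Then $g=g_1+g_2+g_3$, where
$$g_1=\sum_j\alpha_j(z_j)_+,\qquad g_2=\sum_j\alpha_j\Delta_j,\qquad g_3=\sum_ja_j\Delta_j .$$

*The term $g_2$.* Since $|\Delta_j|\le|\psi_j|$, (E2) gives $\|g_2\|_P\le Cs^2$.

*The term $g_3$.* Outside $U_j$ we have $z_j\le-|w_j|/T$, so a shift $y$ activates the neuron only if $y\ge|w_j|/T$. Thus, for every real $y$,
$$|a_j|\,\big|(z_j+y)_+-(z_j)_+\big|\le|a_j||y|\mathbf 1_{U_j}+Ty^2/B^2. \tag{6}$$
Take $y=\psi_j$. By (5), (E2) and $\sum_js_j\le\sqrt m\,s$,
$$\mathbb E_P|g_3|\le C\sqrt{\ell W}\,p\,s+Cs^2=\tilde O(\sqrt p)\,s+Cs^2.$$
For the $L^2(P)$ norm, first remove $\psi_j'$ using the Lipschitz property of ReLU. Then apply (6) with $y=\psi_j''$. This gives
$$\|g_3\|_P\le C\sqrt{\ell Wp}\;s/B+CT\ell s^2/B^2\le s/20+Cs^2,$$
provided that $B$ is a sufficiently large power of $\ell$.

*The term $g_1$.* We have $|g_1|\le B\sqrt{W/m}\sum_j|\alpha_j\,v_j\cdot x|\mathbf 1_{U_j}$. So (5) gives $\mathbb E_P|g_1|\le\tilde O(\sqrt p)s$. By (E3),
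$$\|g_1\|_P^2\le B^2(W/m)\|\Gamma_P\|s^2=\tilde O(\sqrt p)s^2.$$
The hidden factor does not depend on $C_1$, so this is at most $s^2/400$ for large $C_1$.

Together these bounds prove (1). For $n=\infty$, apply (4) to the pointwise bound on $g_1$ and to the first term of (6). This gives $\|g_1\|+\|g_3\|\le\tilde O(\sqrt p)s+Cs^2$, which proves the last claim. ∎

## Appendix C. Proof of Theorem 3.1 and Corollary 3.2

**Lower bound.** Let $\lambda=\lambda_0/(1+\rho\sqrt m)$, with $\rho_0,\lambda_0\le1/e$. If $\Lambda>\lambda$, Lemma 4.1 gives $\mathcal E\ge\rho^2\lambda/2$. Otherwise apply Theorem 4.2, using
$$1+m\lambda\le\frac{1+\rho\sqrt m}{\rho^2},\qquad \log(1/\lambda)\le C\log(e+\rho\sqrt m).$$
This proves (a), and hence the lower bound in (b). Without an output bias and for $n=\infty$, we have $S_\rho\ge\max\{R,\rho^2\Lambda/2\}$, and the same argument applies.

For the upper bounds, $m\ge\rho_0^{-1/2}$ is as large as needed.

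**Upper bound when $\rho\sqrt m\ge\ell^{C_1}$.** Apply Theorem 4.4 with $p=1/(\rho\sqrt m)$. Choose $b_0$ so that the residual $u=f_\theta-f^\star$ has $\mathbb E_Pu=0$. Both $L$ and $R$ remain $\tilde O(1/(mp))$.

Consider a perturbation with output-bias component $\epsilon_0$ and remaining norm $s$, so that $\epsilon_0^2\le\rho^2-s^2$. Write the first bound in (1) as $\kappa s+Cs^2$, where $\kappa^2=\tilde O(p)$. For small $\rho_0$,
$$\begin{aligned}
L(\theta+\epsilon)&=\epsilon_0^2+2\epsilon_0\mathbb E_Pg+\|u+g\|_P^2\\
&\le\rho^2-s^2+2\rho(\kappa s+Cs^2)+2L+2(s/10+Cs^2)^2\\
&\le\rho^2+2L+2\rho\kappa s-s^2/2\\
&\le\rho^2+2L+2\rho^2\kappa^2 .
\end{aligned}$$
Hence $\mathcal E=\tilde O(1/(mp)+\rho^2p)=\tilde O(\rho/\sqrt m)$.

Without an output bias, the last claim of Theorem 4.4 gives $S_\rho\le\tilde O(\rho/\sqrt m)+C\rho^4$. The second term is absorbed when $m\le\rho^{-6}$.

**Upper bound when $\rho\sqrt m<\ell^{C_1}$.** It suffices to achieve $\tilde O(\rho^2)$. In each term $h_q(u\cdot x)$ of $f^\star$, replace $h_q$ by its piecewise linear interpolant at $\lfloor cm\rfloor$ equally spaced knots in $[-\ell,\ell]$, extended by constants. Use one further neuron for the constant term, and set unused neurons to zero.

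This network has $R=\tilde O(m^{-4})$, and Markov's inequality gives the same bound for $L$. Its slope changes have absolute sum $\tilde O(1)$, so balancing the two layers gives $\|\theta\|=\tilde O(1)$. The first assertion of (E2) needs only $n\ge d$, and it implies
$$\|f_{\theta+\epsilon}-f_\theta\|_P\le C(1+\|\theta\|+\rho)\rho\qquad(\|\epsilon\|\le\rho). \tag{7}$$
Since $m^{-4}\le\rho^2$, both $S_\rho$ and $R$ are $\tilde O(\rho^2)$, with or without an output bias. ∎

**Proof of Corollary 3.2.** In case (i), $mR\le m\mathcal E=\tilde O(m\rho^2)$, which is as small as we wish for large $C$. Then (3) with $T=T_0$ gives $M_{T_0}\ge\alpha/2$. These neurons have firing rate at least $Q(T_0)$.

In case (ii), Theorem 3.1 and Lemma 4.1 give
$$R=\tilde O(\rho/\sqrt m),\qquad \Lambda=\tilde O(1/(\rho\sqrt m))\le\lambda_0.$$
If $\Lambda\le1/m$, Theorem 4.2 would give $R=\tilde\Omega(1)$, a contradiction for large $m$. So Theorem 4.2 with $\lambda=\Lambda$ gives $m\Lambda R=\tilde\Omega(1)$. Each upper bound now implies the lower bound for the other quantity. The statement about mass follows from the definition of $\Lambda$. ∎

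## Appendix D. Proof of Theorem 5.1

The teacher, padded with zero neurons, has $\mathcal E\le C\rho^2$ by (7). By Lemma 4.1, it remains to show that $\Lambda\le c$ implies $R\ge c\ell^{-5}$. Padding changes neither $\Lambda$ nor $R$, so we may assume that $m$ is large.

Choose a point on a kink of $f^\star$ that lies on no other kink hyperplane. After a rotation of $\mathbb R^r$, there is a cube $\mathcal K$ centered at this point on which
$$f^\star(z)=\text{affine}+\kappa(z_1-\tau)_+,\qquad\kappa\ne0.$$
Let $r_0=\max_{z\in\mathcal K}|z|$, and set
$$T=\sqrt{2\ell},\qquad J=\lceil6\ell\rceil,\qquad h=\frac1{2J(T+2)} .$$

**Step 1: truncating the folded direction.** Let $\chi$ be the indicator of $[-T-1,T+1]$ convolved $J$ times with the uniform density on $[-1/J,1/J]$. Then $0\le\chi\le1$, $\chi=1$ on $[-T,T]$, and $\chi=0$ outside $[-T-2,T+2]$.

For $i\le J$, we have $|\chi^{(i)}|\le J^i$. Fourier inversion gives $|\varphi^{(i)}|\le J^i$. So $\zeta=\chi\varphi$ satisfies $|\zeta^{(i)}|\le(2J)^i$, and $I=\int\zeta\in[1/2,1]$.

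Put $F(z)=\int\Phi(z,y)\zeta(y)\,dy$. Lemma 4.3 and $2Q(T)\le1/m$ give
$$\|F-If^\star\|\le\sqrt R+\sqrt{2Q(T)\,mR}\le2\sqrt R. \tag{8}$$
Write $v_j=(v_j',v_j'')$. Since $\zeta$ is even, $F=Ib_0+\sum_jc_jN_j$, where
$$N_j(z)=\int\big(v_j'\cdot z+|v_j''|y-t_j\big)_+\zeta(y)\,dy .$$

**Step 2: detecting the kink.** Let $\Delta$ be the $J$th forward difference in $z_1$ with step $h$, and let $D=\Delta(z_1-\tau)_+$. This function is piecewise linear and supported in $[\tau-Jh,\tau]$. Its values at the interior nodes are $\pm h\binom{J-2}k$. Therefore
$$\|D\|_{L^2(\mathbb R)}^2\ge ch^3\binom{2J-4}{J-2}\ge c\,4^Jh^3J^{-1/2}\ge c\,4^J\ell^{-5}. \tag{9}$$
Let $\mathcal K_0=\mathcal K\cap\{\tau-Jh\le z_1\le\tau\}$. For large $m$, all points used by $\Delta$ on $\mathcal K_0$ lie in $\mathcal K$. Norms on $\mathcal K_0$ are taken with Lebesgue measure.

**Step 3: three kinds of neurons.**

*Neurons with $t_j\le r_0+1$.* These have $\sum|c_j|\le C\Lambda$. As a function of $z_1$, each $N_j$ is an affine function plus a mixture of translates of $(z_1)_+$ with total weight at most one. Their contribution to $\|\Delta F\|_{L^2(\mathcal K_0)}$ is thus at most $C\Lambda\|D\|_{L^2(\mathbb R)}$.

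*Remaining neurons with $t_j\ge r_0+|v_j''|(T+2)$.* These have $N_j=0$ on $\mathcal K$.

*All other neurons.* These have $|v_j''|\ge1/(T+2)$ and $t_j\le r_0+T+2$. The second bound gives $\mu(t_j)Q(t_j)\ge m^{-3}$ for large $m$. Hence $\sum|c_j|\le m^3$ when $\Lambda\le1$. The first bound gives
$$|\partial_1^JN_j|\le|v_j''|^{1-J}\sup|\zeta^{(J-2)}|\le h^{-J},$$
so $|\Delta N_j|\le1$. Their contribution is at most $Cm^3$.

The Gaussian density is bounded below on $\mathcal K$, so (8) gives $\|\Delta(F-If^\star)\|_{L^2(\mathcal K_0)}\le C2^J\sqrt R$. Since $\Delta f^\star=\kappa D$ on $\mathcal K_0$, we conclude that
$$(c-C\Lambda)\|D\|_{L^2(\mathbb R)}\le C2^J\sqrt R+Cm^3 .$$
For small $\Lambda$, inequality (9) and $2^J\ge m^4$ give $R\ge c\ell^{-5}$. ∎

## Appendix E. Proof of Theorem 6.1

Taking $\lambda_0$ small forces $n$, and therefore $m$ and $d$, to be large.

**Lower bound.** As in Mulayoff et al. (2021), test the Jacobian against the constant function:
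$$\lambda_{\max}(H)\ge|\mathbb E_P\nabla_\theta f_\theta|^2\ge1+\sum_j\Big[(\mathbb E_P\sigma_j)^2+a_j^2P(\sigma_j>0)^2\Big]\ge1+2\Lambda .$$
Apply Theorem 4.2, noting that $m\lambda\ge1$.

**Upper bound.** Let $p=\lambda\ell^{-C_2}$ for a large constant $C_2$, and take $C\ge C_2$ in the statement, so that $p\ge d/n$. Apply Theorem 4.4 with $\lfloor m/2\rfloor$ neurons. Almost surely no sample lies on a kink. The residuals $u_i=f^\star(x_i)-f_\theta(x_i)$ satisfy
$$\frac1n\sum_iu_i^2=\tilde O(1/(mp))=\tilde O(1/d)\le1.$$

We remove them with one neuron per sample, as in Wen et al. (2023b) and Liang et al. (2025b). Except with probability $Cn^2e^{-cd}$,
$$\sqrt d/2\le|x_i|\le2\sqrt d,\qquad x_k\cdot x_i/|x_i|<\sqrt d/4\quad\text{for all }i\ne k.$$
For each $u_i\ne0$, add the neuron
$$\frac{2u_i}{|x_i|}\Big(\frac{x_i\cdot x}{|x_i|}-\frac{|x_i|}2\Big)_+,$$
realized with $|a|=|w|$. Among the samples it fires only at $x_i$, where it equals $u_i$. Fill unused positions with $(a,w,b)=(0,0,-1)$. The result is an interpolating minimum.

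The added neurons have total $L^2(\gamma)$ norm at most $Cn^{3/2}e^{-cd}\le1/m$. Hence $R=\tilde O(1/(m\lambda))$.

It remains to bound the sharpness. The parameter gradient of added neuron $i$ at $x_i$ has squared norm at most $C\sqrt d\,|u_i|$. Also $\max_i|u_i|\le\sqrt n$ and $\sum_i|u_i|\le n$. So the derivative $g'$ of the added neurons in a direction of norm $s$ satisfies
$$\|g'\|_P^2\le C\sqrt{d/n}\,s^2\le C\sqrt p\,s^2,\qquad (\mathbb E_P|g'|)^2\le C\frac{\sqrt d}n\,s^2\le Cp\,s^2 .$$
For the original neurons, divide (1) by $s$ and let $s\to0$. Together, these bounds show that the derivative $g$ in any direction of norm $s$ that fixes $b_0$ satisfies $\|g\|_P^2\le s^2/2$ and $\mathbb E_P|g|\le\kappa s$, with $\kappa^2=\tilde O(p)$.

For a unit direction $\epsilon$ with output-bias component $\epsilon_0$, we have $\epsilon_0^2=1-s^2$. Therefore
$$\epsilon^\top H\epsilon=\|\epsilon_0+g\|_P^2\le1-s^2/2+2\kappa s\le1+2\kappa^2 .$$
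For large $C_2$, this is at most $1+\lambda$. ∎
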